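# How Good Is the Goemans–Williamson Algorithm on Arc-Transitive Graphs? Optimal, Unless EXP = NEXP

Claude

*Autonomous unpublished manuscript*

## Abstract

Karloff showed that the Goemans–Williamson MAX CUT algorithm has performance ratio exactly $\alpha=0.87856\ldots$, even on arc-transitive graphs. The maximum cuts of his graphs are easy to find, so some other algorithm might still exploit this much symmetry. We prove that, unless EXP = NEXP, no deterministic quasipolynomial-time algorithm achieves a ratio above $\alpha$ on simple arc-transitive Cayley graphs, even when it is given the group. For estimating the weight of a maximum cut, this assumption is also necessary: if EXP = NEXP, the weight has a quasipolynomial-time approximation scheme on all graphs given with an explicitly listed vertex-transitive group.

## 1 Introduction

A graph is *arc-transitive* if its automorphisms act transitively on the ordered pairs of adjacent vertices. Let $\mathrm{mc}(G)$ be the largest fraction of the edge weight of $G$ that crosses a cut. Let $\lambda$ be the smallest eigenvalue of the adjacency matrix divided by the degree. For an arc-transitive graph,

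$$\frac{\arccos\lambda}{\pi}\ \le\ \mathrm{mc}(G)\ \le\ \frac{1-\lambda}{2}.\tag{1}$$

Both bounds come from the algorithm of Goemans and Williamson [GW], which we call **Algorithm GW**. The projection onto the $\lambda$-eigenspace, scaled to have unit diagonal, is an optimal solution of its semidefinite program and has entry $\lambda$ on every edge. The right side of (1) is the value of this solution, and the left side is the expected weight after hyperplane rounding (see [JV]). The smallest possible ratio of the two is $\alpha$, attained at $\lambda\approx-0.689$.

Karloff [K] determined the performance ratio of Algorithm GW by finding arc-transitive graphs at the upper end of (1). He also showed that valid linear constraints do not help the algorithm on them. His examples and eigenvalue calculations were extended in [AS, BCIM]. Feige and Schechtman [FSc] approached the lower end by discretizing a graph on the sphere. In each of these examples we know the answer. Can an algorithm tell, in general, where in the interval (1) a symmetric graph lies?

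Without symmetry, beating $\alpha$ is NP-hard. This was shown under the Unique Games Conjecture in [KKMO, MOO], and unconditionally in two recent preprints [O1, O2]. Clique and chromatic number remain hard on Cayley graphs [CGV, GR]. We know of no earlier constant-factor hardness result for MAX CUT even on vertex-transitive graphs, and Theorem 2 below shows that one should not expect NP-hardness there. We prove instead the following.

**Theorem 1.** Fix a rational $\rho\in(-1,0)$, an $\epsilon>0$, and a language $\mathcal L\in\mathrm{NEXP}$. From a word $w$ of length $n$ one can construct, in deterministic time $2^{\mathrm{poly}(n)}$, a simple unweighted arc-transitive Cayley graph $H$ such that

$$w\in\mathcal L\ \Rightarrow\ \mathrm{mc}(H)\ge\frac{1-\rho}{2}-\epsilon,\qquad w\notin\mathcal L\ \Rightarrow\ \mathrm{mc}(H)\le\frac{\arccos\rho}{\pi}+\epsilon .$$

The construction also lists the elements of an arc-transitive group of automorphisms of $H$.

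*Quasipolynomial* time means time $2^{\mathrm{polylog}\,N}$ on inputs of length $N$. A *transitive instance* is a loopless weighted graph together with a list of all the elements of a vertex-transitive group of its automorphisms. For Karloff's graphs such a list has quasipolynomial length.

**Theorem 2.** If EXP = NEXP, then for each fixed $\epsilon>0$ one can estimate $\mathrm{mc}$ on transitive instances to within $\epsilon$ in deterministic quasipolynomial time. Unless NP is contained in quasipolynomial time, there are no constants $c>s$ for which distinguishing $\mathrm{mc}\ge c$ from $\mathrm{mc}\le s$ on transitive instances is NP-hard under many-one reductions.

Taking $\rho$ close to the minimizer, and using $\mathrm{mc}\ge1/2$, we get an equivalence.

**Corollary 3.** For each fixed $r\in(\alpha,1)$, the following are equivalent:

1. EXP = NEXP.
2. On simple arc-transitive graphs with a listed arc-transitive group, $\mathrm{mc}$ can be estimated within a factor $r$ in deterministic quasipolynomial time.
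3. The same is possible on all transitive instances.

If EXP ≠ NEXP, Theorem 1 has two further consequences.

First, Algorithm GW is optimal on arc-transitive graphs at every cut density $c\in(1/2,1)$. If $\mathrm{mc}\ge c$, rounding the symmetric optimum gives weight at least $\arccos(1-2c)/\pi$, and no deterministic quasipolynomial-time algorithm improves this by a constant. On general graphs with $c$ near $1/2$, the threshold is lower and needs a different rounding [OW].

Second, every strengthening of the semidefinite relaxation that is solvable in deterministic quasipolynomial time has *integrality* ratio exactly $\alpha$ on arc-transitive graphs. Karloff's theorem on added constraints concerned only the performance ratio.

### 1.1 A Summary of the Construction

A weighted graph is a symmetric probability distribution on pairs $(u,v)$ of vertices. Intermediate graphs may have loops, so we define

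$$\mathrm{mc}(G)=\max_f\ \mathbb E\,\frac{1-f(u)f(v)}2$$

over functions $f$ with values in $[-1,1]$. Without loops this is the usual quantity. A *cut* always has values $\pm1$. An edge of the tensor power $G^{\otimes M}$ consists of $M$ independent edges of $G$, and we put $\mathrm{mc}^*(G)=\sup_M\mathrm{mc}(G^{\otimes M})$.

For a symmetric distribution $\sigma$ on a group $\Lambda$, the graph $\mathrm{Cay}(\Lambda,\sigma)$ joins a uniform $g$ to $gs$, where $s\sim\sigma$. We write $A_\sigma$ for its random walk operator.

Karloff joins two binary strings when each of the four possible pairs of bits occurs in a prescribed number of coordinates. Permuting coordinates then makes all edges alike, and each coordinate gives a good cut. We do the same with a Cayley graph in place of the two bits. The result is arc-transitive, and it is close in operator norm to a tensor power of the Cayley graph. We must therefore start from a graph whose tensor powers have no good cuts when $w\notin\mathcal L$. It suffices for that graph to have few vertex orbits, because we can merge the orbits into one.

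Section 2 carries out these steps, and Section 3 proves Theorem 2. Section 4 builds the starting graph from a symmetric PCP and a modified form of the Unique Games reduction of [O1]. The only result of [O1] that we assume is its gadget lemma, stated in Section 4.3.

## 2 Lower Bounds on Arc-Transitive Graphs

Here is the starting graph.

**Theorem 4.** With $\rho,\epsilon,\mathcal L$ as in Theorem 1, one can construct in time $2^{\mathrm{poly}(n)}$ a weighted graph $G$ with the following properties.

- A group $\Gamma=GL_m(\mathbb F)$ acts on $G$ by automorphisms, with $\mathrm{poly}(n)$ vertex orbits. Here $\mathbb F$ has characteristic 2, and $m,|\mathbb F|\le\mathrm{poly}(n)$.
- If $w\in\mathcal L$, then $G$ has a cut of weight at least $(1-\rho)/2-\epsilon$.
- If $w\notin\mathcal L$, then $\mathrm{mc}^*(G)\le\arccos(\rho)/\pi+\epsilon$.

The proof is postponed to Section 4. We first merge the orbits.

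**Lemma 5.** Let a finite group $\Gamma$ act on $G$ with $k$ vertex orbits, let $q\ge2$, and put $\Lambda=(\Gamma\wr S_{kq+1})\times\mathbb Z_q^k$. There is a weighted Cayley graph $G'$ of $\Lambda$, computable in time polynomial in $|\Lambda|$ and the size of $G$, with $\mathrm{mc}^*(G')\le\mathrm{mc}^*(G)$. If $G$ has a cut of weight $c$, then $G'$ has one of weight at least $(1-2/q)c$.

**Proof.** Let $v_1,\dots,v_k$ represent the orbits. Consider $kq+1$ cells: a *hub*, and cells $(i,r)$ with $1\le i\le k$ and $1\le r\le q$. A *configuration* places $kq+1$ numbered tokens in the cells, one per cell, writes an element of $\Gamma$ on each token, and sets counters $h_1,\dots,h_k\in\mathbb Z_q$.

The operation $\mathrm{push}_i$ adds 1 to $h_i$ and moves tokens one step along the cycle

$$\text{hub}\to(i,1)\to\dots\to(i,q)\to\text{hub}.$$

Let $z[g]$ be the configuration $z$ with the element on its hub token replaced by $g$.

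The vertices of $G'$ are the configurations. To draw an edge, first draw an edge $(u,v)$ of $G$, and let $i,j$ be the orbits of its ends. Choose independent uniform $g,g'\in\Gamma$ subject to $gv_i=u$ and $g'v_j=v$, and choose a uniform configuration $z$. Join

$$\mathrm{push}_i(z[g])\quad\text{to}\quad\mathrm{push}_j(z[g']).$$

The group $\Lambda$ acts simply transitively on configurations: it renumbers tokens, multiplies the element on each token from the left, and translates the counters. This action commutes with the pushes. It preserves the edge distribution, since $(i,g,j,g')$ and $(i,\gamma g,j,\gamma g')$ have the same law for each $\gamma\in\Gamma$. Hence $G'$ is a Cayley graph of $\Lambda$.

Let $F$ be a $[-1,1]$-valued function on $G'^{\otimes M}$. Fix the configurations $z_1,\dots,z_M$ used in drawing an edge, and put

$$f(u_1,\dots,u_M)=\mathbb E_{g_1,\dots,g_M}F\big(\mathrm{push}_{i_1}(z_1[g_1]),\dots,\mathrm{push}_{i_M}(z_M[g_M])\big),$$

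where $g_lv_{i_l}=u_l$. The conditional value of $F$ equals the value of $f$ on $G^{\otimes M}$. Thus $\mathrm{mc}^*(G')\le\mathrm{mc}^*(G)$.

Now let $x$ be a cut of $G$. Write $g_{i,r}$ for the element in cell $(i,r)$, regard $h_i$ as lying in $\{0,\dots,q-1\}$, and put

$$F(z)=\prod_{i=1}^k\prod_{r=1}^{h_i}x(g_{i,r}v_i).$$

If $h_i\ne q-1$, then $F(\mathrm{push}_i(z[g]))=F(z)\,x(gv_i)$. So an edge arising from a cut edge of $G$ is cut by $F$ unless $h_i$ or $h_j$ equals $q-1$. This exception has probability at most $2/q$. ■

Next comes our version of Karloff's graphs. Let $\Sigma=GL_b(\mathbb F_2)$ with $b\ge3$. Let $S$ be a multiset of $d$ elements of $\Sigma$ that is closed under inversion and contains the identity and all elementary matrices $e_{xy}=I+E_{xy}$, $x\neq y$.

Define $J(S,t)$ to be the Cayley graph of $\Sigma^{dt}$ whose generators are all the tuples obtained by arranging $t$ copies of $S$. This graph is simple. The group $\Sigma\wr S_{dt}$ acts arc-transitively on it, because $S_{dt}$ fixes the identity and is transitive on the generators.

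**Lemma 6.** For $\delta\in(0,1)$ and a suitable $t=\mathrm{poly}(d,b,1/\delta)$, the walk operator of $J(S,t)$ is within $\delta$ of $A_S^{\otimes dt}$ in operator norm.

**Proof.** First take $t=1$. The operator is $B=\mathbb E_\pi R_\pi$, where $\pi$ is a random arrangement of $S$ and $R$ denotes right translation. Let $f$ have mean 0 and norm 1, and put

$$\eta=1-\|Bf\|^2=\mathbb E\|R_\pi f-Bf\|^2 .$$

If $\pi'$ is $\pi$ with coordinates $j$ and $j'$ exchanged, then $\mathbb E\|R_\pi f-R_{\pi'}f\|^2\le4\eta$. For each elementary $e$, the event $\pi_j=I,\ \pi_{j'}=e$ has probability at least $d^{-2}$. On this event $\pi^{-1}\pi'$ is the tuple $e^{(j,j')}$ with $e$ in coordinates $j,j'$ and $I$ elsewhere. Hence $e^{(j,j')}$ moves $f$ by at most $2d\sqrt\eta$.

For distinct $j,j',j''$ and distinct $x,y,z$, the commutator of $e_{xy}^{(j,j')}$ and $e_{yz}^{(j,j'')}$ has $e_{xz}$ in coordinate $j$ and $I$ elsewhere. By Gaussian elimination, every element of $\Sigma^d$ is a product of at most $db^2$ such commutators. It therefore moves $f$ by at most $8d^2b^2\sqrt\eta$. The average of all translates of $f$ is 0, so

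$$\eta\ge\eta_0:=(8d^2b^2)^{-2}.$$

Thus $B$ has norm at most $e^{-\eta_0/2}$ on functions of mean 0. So does $A_S$, which is $B$ acting on functions of one coordinate.

Now let $t$ be general. For $T\subseteq\{1,\dots,dt\}$, let $\mathcal H_T$ be the space of functions that depend only on the coordinates in $T$ and have mean 0 in each of them. These spaces form an orthogonal decomposition that every translation preserves.

A random generator of $J(S,t)$ can be drawn by splitting the coordinates at random into $t$ blocks of size $d$, then arranging $S$ independently in each block. The set $T$ meets at least $|T|/d$ blocks. Both operators in the lemma therefore have norm at most $e^{-\eta_0|T|/2d}$ on $\mathcal H_T$. This settles the case $|T|\ge T_0:=2d\ln(2/\delta)/\eta_0$.

For $|T|<T_0$, the two operators sample $|T|$ entries from a list of length $dt$, one without replacement and one with. Their difference on $\mathcal H_T$ has norm at most $T_0^2/(dt)$. Take $t=\lceil T_0^2/\delta\rceil$. ■

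We also need the weighted Alon–Roichman theorem [AR], which follows from the matrix Chernoff bound [AW]. For symmetric $\sigma$ on a group $\Lambda$, take at least $C\delta^{-2}\log(2|\Lambda|)$ independent samples, where $C$ is an absolute constant, and add their inverses. With positive probability the resulting multiset $S$ satisfies $\|A_S-A_\sigma\|\le\delta$.

**Proof of Theorem 1.** We may assume that $\epsilon<1$ is rational. Put $\epsilon_1=\epsilon/10$. Apply Theorem 4 with error $\epsilon_1$, and then Lemma 5 with $q=\lceil2/\epsilon_1\rceil$, obtaining $\mathrm{Cay}(\Lambda,\sigma)$.

Block monomial matrices embed $\Lambda$ in $\Sigma=GL_b(\mathbb F_2)$ with $b=\mathrm{poly}(n)$. The graph $\mathrm{Cay}(\Sigma,\sigma)$ is a disjoint union of copies of $\mathrm{Cay}(\Lambda,\sigma)$, so it has the same $\mathrm{mc}$ and $\mathrm{mc}^*$.

Let $\sigma'$ be $(1-\epsilon_1)\sigma$ plus $\epsilon_1$ times the uniform distribution on $\Sigma$. This lowers $\mathrm{mc}$ by at most $\epsilon_1$. It does not raise $\mathrm{mc}^*$. Indeed, $A_{\sigma'}=NA_\sigma N$ for

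$$Nf=\sqrt{1-\epsilon_1}\,f+(1-\sqrt{1-\epsilon_1})\,\mathbb Ef,$$

and $N^{\otimes M}$ is self-adjoint and preserves the range $[-1,1]$.

There is a multiset $S$ of the kind required above, of size $d=O_\epsilon(b^2)$, with $\|A_S-A_{\sigma'}\|\le\epsilon_1^2$. To obtain it, sample from $\sigma'$ so many times that adding the identity and the elementary matrices has little effect. Exhaustive search finds such an $S$ in time $2^{\mathrm{poly}(n)}$.

Both $A_S$ and $A_{\sigma'}$ have norm at most $1-\epsilon_1/2$ on functions of mean 0. On $\mathcal H_T$ their tensor powers therefore differ by at most

$$|T|\,\epsilon_1^2\,(1-\epsilon_1/2)^{|T|-1}\le2\epsilon_1 .$$

Let $H=J(S,t)$, with $t$ given by Lemma 6 for $\delta=\epsilon_1$. The operator of $H$ is within $3\epsilon_1$ of $A_{\sigma'}^{\otimes dt}$. Hence

$$\mathrm{mc}(\mathrm{Cay}(\Sigma,\sigma'))-2\epsilon_1\ \le\ \mathrm{mc}(H)\ \le\ \mathrm{mc}^*(G)+2\epsilon_1,$$

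where the lower bound uses a function of one coordinate. These give the two required bounds. Finally, $|\Sigma\wr S_{dt}|=2^{\mathrm{poly}(n)}$. ■

## 3 A Matching Upper Bound

Up to a small error, there are very few transitive instances.

**Proof of Theorem 2.** Let $\Lambda$ be the listed group, let $N=|\Lambda|$, and fix a vertex $v_0$. Replace each edge $(u,v)$ by a uniform pair $(g,g')$ with $gv_0=u$ and $g'v_0=v$. This gives a loopless graph $\mathrm{Cay}(\Lambda,\sigma)$. It has the same $\mathrm{mc}$, since functions can be pulled back in one direction and averaged in the other.

Fix $d=O(\epsilon^{-2}\log N)$. By exhaustive search, find $s_1,\dots,s_d$ in the support of $\sigma$ that, with their inverses, approximate $A_\sigma$ within $\epsilon$. Number the subgroup they generate in breadth-first order from the identity. The *key* of the instance is the table of right multiplication by $s_1,\dots,s_d$ in this numbering.

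The key is computed in quasipolynomial time, and it describes a graph whose $\mathrm{mc}$ is within $\epsilon/2$ of the original. It depends only on the isomorphism type of the subgroup with its list of generators. There are $2^{O(\log^3N)}$ groups of order at most $N$ [P]. So the set $\mathcal K_N$ of all such tables, for groups of order at most $N$, has size $2^{\mathrm{polylog}\,N}$. Membership in $\mathcal K_N$ can be checked in time $\mathrm{poly}(N)$.

Regard keys as integers of $\mathrm{poly}(N)$ bits. The product of their differences has $2^{\mathrm{polylog}\,N}$ bits, so some $p\le2^{\mathrm{polylog}\,N}$ gives all keys in $\mathcal K_N$ distinct residues. With all numbers written in binary, both of the following questions are in NEXP:

- Given $N,p$, are two different keys in $\mathcal K_N$ congruent modulo $p$?
- Given $N,p,a$ and a rational $c$, does some key in $\mathcal K_N$ congruent to $a$ modulo $p$ have a cut of weight at least $c$?

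If EXP = NEXP, we can answer them for our parameters in time $2^{\mathrm{polylog}\,N}$. Use the first question to search for $p$. Then use the second, with $a$ the residue of our key, to estimate the maximum cut.

For the last assertion, suppose that SAT reduces to the gap problem, and take $\epsilon<c-s$. Formulas with the same key are then equisatisfiable, and formulas of length at most $n$ have only $2^{\mathrm{polylog}\,n}$ keys. Search the tree of partial assignments depth first, skipping every node whose key is already known to be unsatisfiable. At each depth, at most one unsatisfiable node per key is expanded. This decides SAT in quasipolynomial time. ■

## 4 Hard Graphs with Few Orbits

It remains to prove Theorem 4.

### 4.1 A Symmetric PCP

Let $V=\mathbb F^m$ and $\Gamma=GL(V)$, with $m,|\mathbb F|\le\mathrm{poly}(n)$. Call a $\Gamma$-set *tame* if its elements can be named by $O(1)$ vectors of $V$, $O(1)$ vectors of $V^*$, and $O(\log n)$ further bits, so that $\Gamma$ acts naturally on the vectors and fixes the bits. Tuples of bounded length from tame sets again form a tame set.

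**Lemma 7.** A tame set has $\mathrm{poly}(n)$ orbits.

**Proof.** The vectors in a name amount to linear maps $A:\mathbb F^a\to V$ and $B:V\to\mathbb F^a$, with $a=O(1)$. There are $|\mathbb F|^{O(a^2)}$ possible triples $(\ker A,\operatorname{im}B,BA)$. We show that the triple determines the orbit.

Suppose that $(A',B')$ has the same triple. The isomorphism $Ax\mapsto A'x$ carries $\operatorname{im}A\cap\ker B$ onto $\operatorname{im}A'\cap\ker B'$. Extend it to carry $\ker B$ onto $\ker B'$. Finally, send each basis vector $y$ of a complement of $\operatorname{im}A+\ker B$ to a $B'$-preimage of $By$. The resulting $g\in\Gamma$ has $gA=A'$ and $B'g=B$. ■

We use four standard facts.

1. *Arithmetization* [BFL]. From $w$ one can compute in polynomial time an $m\ge3$ and a formula for a polynomial $\mathrm{Cl}$ over $\mathbb F_2$, in $4m$ variables and of degree $\mathrm{poly}(n)$, with the following property. We have $w\in\mathcal L$ if and only if some $f:\{0,1\}^m\to\mathbb F$ makes $\mathrm{Cl}(x_1,\dots,x_4)\prod_{i\le3}(f(x_i)-x_{4,i})$ vanish for all $x_1,\dots,x_4\in\{0,1\}^m$. (The polynomial recognizes the clauses of a succinct 3SAT instance; $x_4$ holds the signs and the recognizing computation.)

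2. *The line test* [FSu]. Let $|\mathbb F|$ exceed a suitable polynomial in $D$, and let $g$ be an $\mathbb F$-valued function on an $\mathbb F$-vector space. Suppose that univariate polynomials $g_{x,h}$ of degree at most $D$ satisfy $\Pr_{x,h,t}[g(x+th)\ne g_{x,h}(t)]\le\delta$. Then $g$ is within distance $O(\delta)$ of a polynomial of total degree at most $D$.

3. *Assignment testers* [D]. A circuit can be converted in polynomial time into a 3CNF formula on its inputs and auxiliary variables. Accepted inputs extend to satisfying assignments. Every extension of an input at relative distance $\delta$ from the accepted inputs violates an $\Omega(\delta)$ fraction of the clauses.

4. *Håstad's reduction* [H]. For fixed $\kappa,\xi>0$, weighted 3CNF formulas reduce to weighted systems of equations $x+y+z=b$ over $\mathbb F_2$. Value 1 becomes value at least $1-\xi$, and value at most $1-\kappa$ becomes value at most $3/4$. The verifier draws $O(1)$ independent clauses and reads long codes indexed by tuples of clauses or variables. The locations read within these codes, and the right-hand side, depend only on the signs in the clauses and on $O(1)$ further random bits.

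Fact 2 extends to vector-valued $g$. Each linear combination of its components is $O(\delta)$-close to a polynomial, which for small $\delta$ depends linearly on the combination by uniqueness. A random combination detects any nonzero error vector with probability at least $1/2$.

**Lemma 8.** For fixed $\xi>0$, one can construct in time $2^{\mathrm{poly}(n)}$ a weighted system $\Psi$ of such equations, of value at least $1-\xi$ if $w\in\mathcal L$ and at most $3/4$ otherwise. Its variables and equations form tame sets, and $\Gamma$ preserves weights, right-hand sides and the order of the variables in an equation.

**Proof.** The usual algebraic verifier needs coordinates on $V$, and these destroy the symmetry. We make the proof supply them.

Let $D=\deg\mathrm{Cl}+3m$, and let $|\mathbb F|$ be a power of 2 that is a sufficiently large polynomial in $D$. The proof has four tables:

- $\phi:V\to\mathbb F^m$ and $\phi^*:V^*\to\mathbb F^m$, meant to have degree at most 1;
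- $f:V\to\mathbb F$ and $Q:V^4\to\mathbb F^{4m}$, meant to have degree at most $D$.

Each comes with a table of line polynomials. The verifier runs one of six tests, chosen at random. Four are line tests. The other two choose uniform arguments and check

$$\phi(x)\cdot\phi^*(l)=l(x),\tag{2}$$

$$\mathrm{Cl}(y)\prod_{i\le3}\big(f(x_i)-\phi(x_4)_i\big)=\sum_{j\le4m}(y_j^2-y_j)\,Q_j(x_1,\dots,x_4),\tag{3}$$

where $y=(\phi(x_1),\dots,\phi(x_4))$.

If $w\in\mathcal L$, let $\phi,\phi^*$ be dual coordinate systems and let $f$ be the multilinear extension of a solution. The left side of (3) vanishes on the Boolean cube, so a suitable $Q$ exists and every test passes.

Conversely, suppose that the verifier rejects with probability below a sufficiently small absolute constant. Replace the four tables by the nearby polynomials. Each query in (2) and (3) is uniform, so both equations still hold at more than half of all points. By the Schwartz–Zippel lemma they hold identically. Equation (2) forces $\phi$ to be injective, and hence bijective. By (3), $f\circ\phi^{-1}$ is a solution, so $w\in\mathcal L$.

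Every test reads at most eight symbols of $\mathrm{poly}(n)$ bits. Its decision circuit depends only on $w$, the kind of test, and one field element, namely $t$ or $l(x)$. Thus $\Gamma$ maps each test to a test with the same circuit.

Pad the symbols to equal length and encode them with an efficiently decodable binary code of constant relative distance. For each test, apply Fact 3, with fresh auxiliary variables, to the circuit that checks that its input blocks encode accepted symbols. If the nearest codewords encode rejected symbols, then the input is at constant relative distance from the accepted inputs.

We obtain a $\Gamma$-invariant weighted 3CNF formula with a constant gap and with tame sets of variables and clauses. By the form of its verifier, Håstad's reduction preserves invariance and tameness. ■

### 4.2 Provers Who May Abstain

A projection game is a distribution on triples $(u,v,\pi)$, where $\pi$ maps answers to $u$ to answers to $v$. It is *unique* if every $\pi$ is a bijection. Allow each prover to abstain, and to use private randomness. Let $p_1,p_2$ be the probabilities that the two provers answer, and let $\mathrm{win}$ be the probability that both answer and are accepted.

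Following Dinur and Steurer [DS], for nonnegative $h(u,a)$ put

$$(\mathcal Gh)(v,b)=\mathbb E\Big[\sum_{a:\pi(a)=b}h(u,a)\,\Big|\,v\Big],\qquad\theta(\mathcal G)^2=\sup_h\frac{\mathbb E_v\sum_b(\mathcal Gh)(v,b)^2}{\mathbb E_u\big(\sum_ah(u,a)\big)^2}.$$

**Lemma 9.**

(a) Every pair of strategies has $\mathrm{win}\le\theta(\mathcal G)\sqrt{p_1p_2}$.

(b) For the parallel product, $\theta(\mathcal G\otimes\mathcal G')\le\theta(\mathcal G)\theta(\mathcal G')$.

(c) If all deterministic strategies have $\mathrm{win}\le(1-\kappa)(p_1+p_2)/2$, then $\theta(\mathcal G)^4\le1-\kappa^2$.

**Proof.** Part (a) is Cauchy–Schwarz, with $h(u,a)$ the probability of answering $a$ to $u$.

For (b), fix the second prover's question and answer in $\mathcal G'$, and apply the definition of $\theta(\mathcal G)$ to the function $(I\otimes\mathcal G')h$. Sum the resulting inequalities. Then, for each $u$, apply the definition of $\theta(\mathcal G')$ to $(u',a')\mapsto\sum_ah(u,u',a,a')$.

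For (c), by convexity we may assume that $h(u,\cdot)$ is supported on one answer $a_u$, where it has value $h_u$, and that $\mathbb Eh_u^2=1$. Draw $(u,\pi)$ and $(u',\pi')$ independently given $v$, and let $A$ be the event $\pi(a_u)=\pi'(a_{u'})$. The numerator is $\mathbb E[h_uh_{u'}1_A]$.

Fix $\tau>0$. Let the first prover answer $a_u$ when $h_u^2>\tau$. Let the second sample $(u',\pi')$ and answer $\pi'(a_{u'})$ when $h_{u'}^2>\tau$. The hypothesis extends to randomized strategies by linearity. Integrating it over $\tau$ gives

$$x:=\mathbb E[\min(h_u^2,h_{u'}^2)1_A]\le1-\kappa .$$

By Cauchy–Schwarz, the square of the numerator is at most $x(2-x)\le1-\kappa^2$. ■

We now enlarge $\Psi$. Let $\omega$ be the law of the variable in a random place of a random equation. Introduce one new variable $z$, and a new variable $x'$ for each old $x$. Give half of the weight to the old equations and half to the equations $x+x'+z=0$ with $x\sim\omega$. Completeness, invariance and tameness are preserved.

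Let $\mathcal G$ be the equation-versus-variable game of the enlarged system. The first prover receives an equation and returns a triple of bits of the correct parity. The second receives the variable in a random one of its three places, and must match that bit.

**Lemma 10.** If $w\notin\mathcal L$, then $\theta(\mathcal G)\le\theta_0$ for an absolute constant $\theta_0<1$.

**Proof.** Fix deterministic strategies. Let $\Delta$ be the probability that at least one prover answers but they do not win. Then $(p_1+p_2)/2\ge\mathrm{win}+\Delta/2$. Let $s$ be the $\omega$-measure of the old variables that are answered.

Suppose that $z$ is answered. New equations with $x$ unanswered give $\Delta\ge(1-s)/6$. Old equations that the second prover answers fully and violates give $\Delta\ge(1/4-3(1-s))/6$. Together these imply $\Delta\ge1/96$.

Suppose that $z$ is not answered. New equations with $x$ answered give $\Delta\ge s/6$. Equations containing an answered old variable have weight at most $3s$. Any other equation, if answered, contributes at least a third of its weight to $\Delta$. So $p_1\le3s+3\Delta\le21\Delta$.

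In both cases $\mathrm{win}\le96\Delta$, and Lemma 9(c) applies with $\kappa=1/193$. ■

### 4.3 A Unique Game That Is Sound Under Abstention

**Theorem 11.** There is an absolute $\theta_1<1$ with the following property. For every fixed $\epsilon_0>0$, one can construct in time $2^{\mathrm{poly}(n)}$ a $\Gamma$-invariant unique game $\mathcal U$ with a tame set of questions and $O(1)$ answers per question. If $w\in\mathcal L$, its value is at least $1-\epsilon_0$. If $w\notin\mathcal L$, then $\theta(\mathcal U)\le\theta_1$.

The test and the decoding follow [O1]. The new difficulty is that the provers may answer on an arbitrarily small set, so every error must be small relative to the measure of that set. We handle this by discarding atypical questions and comparing distributions one fiber at a time.

All vector spaces in this subsection are over $\mathbb F_2$. We use two results.

**The gadget** ([O1], latent alphabet gadget lemma). For every $p>0$ there is an $r_0$ such that, for all large $\ell$, there are a finite space $Y\supseteq K=\mathbb F_2^\ell$, a map $C:Y\to K$, and a rational distribution $\nu$ on $Y$ with these properties:

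- $C(y+c)=C(y)+c$ for all $c\in K$.
- $\Pr[C(y+a)\ne C(y)]\le p$ for independent uniform $y$ and $a\sim\nu$.
- Every linear map $\Phi$ on $Y$ of rank at least $r_0$ on $K$ has $\Pr_{a\sim\nu}[\Phi a\ne0]\ge1/8$.

**Shortcode expansion** ([KMS]; in this form, [EKL, Theorem 1.6]). For every $\eta>0$ there are $r$ and $\gamma>0$ such that the following holds when $\dim X$ and $\dim K$ are large. Suppose that $\mathcal S\subseteq\mathrm{Hom}(X,K)$ has density less than $\gamma$ in every coset of every subspace $\mathrm{Hom}(X/Z,K_0)$ with $\dim Z\le r$ and $\operatorname{codim}K_0\le r$. Then, for uniform $P$, $a\in K$ and $l\in X^*$,

$$\Pr[P\in\mathcal S,\ P+al\in\mathcal S]\le\eta\Pr[P\in\mathcal S].$$

Choose $p=\epsilon_0/3$, then $r_0$, then $\eta=2^{-r_0}/5$, then $r$ and $\gamma$. Choose a large $\ell\ge7$ with $2^{r-\ell}\le\gamma/4$, and fix $Y,C,\nu$. Next choose a large cube $k$, and put $\beta=k^{-2/3}$. Finally, take $\xi=\epsilon_0/(3k)$ in Lemma 8. Below, constants do not depend on $k$, $w$ or the strategies, and $o(1)$ refers to $k\to\infty$.

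**Cores.** Let $O=(o_1,\dots,o_k)$, where each $o_j$ is an equation of the enlarged system, a variable, or a blank. Let $X_O$ be the space of vectors $(t;x_1,\dots,x_k)$ with $t\in\mathbb F_2$, in which $x_j$ is

- a triple of sum $tb$, if $o_j$ is an equation with right-hand side $b$;
- one bit, if $o_j$ is a variable;
- absent, if $o_j$ is a blank.

The vectors with $t=1$ are the *answers* to $O$. We use the first two bits of each triple as coordinates. The letter $U$ always denotes a tuple of $k$ equations, drawn independently.

For $P\in\mathrm{Hom}(X_O,Y)$, the *slope* at $j$ is the restriction of $P$ to the vectors with $t=0$ that are supported at position $j$. The *intercept* is the coefficient of $t$. A slope of rank one at an equation factors through exactly one of its three bits.

Replace each equation with a rank-one slope by the corresponding variable, and each entry with slope zero by a blank. The resulting tuple, with the map that $P$ induces on it, is the *core* of $(O,P)$. If a core has $n_0$ blanks and $n_1$ variables, put

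$$W=(1-\beta+\beta|Y|)^{n_0}\,(1-\beta+\beta|Y|/3)^{n_1}\,(1-\beta)^{k-n_0-n_1}.$$

Call the core *typical* if $|W-1|\le1/2$ and $n_0\ge k/(2|Y|^2)$.

The meaning of $W$ comes from the following *sparse experiment*. Draw $U$. Independently with probability $\beta$, replace each equation by the variable in a random place. This gives a tuple $O$ and a projection $\pi:X_U\to X_O$. Draw a uniform $P'\in\mathrm{Hom}(X_O,Y)$ and put $P=P'\pi$. Given $U$, the slopes of $P$ are independent, and its intercept is uniform and independent of them. Comparing the laws of a single slope shows that $P$ has density $W$ with respect to the uniform distribution.

Let $Y_0\le Y$, and consider the uniform distribution on any coset of $\mathrm{Hom}(X_U,Y_0)$. There $W$ is a product of $k$ independent factors, each in $[1-\beta,\,1-\beta+\beta|Y|]$. If $\overline W$ is its mean on the coset, then

$$\mathrm{Var}(W/\overline W)\le(1+4\beta^2|Y|^2)^k-1=o(1).\tag{4}$$

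Take $Y_0=Y$, and note that $n_0$ is then binomial with mean $k/|Y|^2$. It follows that a uniform $P$ has a typical core with probability $1-o(1)$.

**The game.** A question of $\mathcal U$ is a class of cores under the translations $P\mapsto P+ct$, $c\in K$. An answer is a $K$-valued function $f$ on the class with $f(P+ct)=f(P)+c$.

The verifier draws $U$, a uniform $P\in\mathrm{Hom}(X_U,Y)$, an $a\sim\nu$, and a uniform $l\in X_U^*$. It asks for the classes of the cores of $(U,P)$ and $(U,P+al)$, and evaluates the two answers at these cores. If both cores are typical, it checks that the values are equal. Otherwise it checks that they differ by a fresh uniform element of $K$.

This is a unique game. A question consists of at most $k$ equations or variables and a bounded amount of other data, and $\Gamma$ only renames the equations and variables. So the game is tame and invariant.

Suppose that $w\in\mathcal L$, and fix an assignment of value at least $1-\xi$. At a core $(O,P)$ whose equations it satisfies, answer $C(Px)$, where $x\in X_O$ is the answer given by the assignment. Answer arbitrarily elsewhere. The verifier rejects with probability at most $k\xi+p+o(1)\le\epsilon_0$.

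Now suppose that $w\notin\mathcal L$. A deterministic strategy for either prover defines, through cores, partial functions $f_O:\mathrm{Hom}(X_O,Y)\to K$. Erase their values at atypical cores. Then

$$f_O(P'+ct)=f_O(P')+c,\qquad f_U(P'\pi)=f_O(P'),\tag{5}$$

where each side is defined exactly when the other is. Let $\mu$ be the probability that $f_U(P)$ is defined, for random $U$ and uniform $P$.

**Claim 12.** For large $k$, the probability that $f_U(P)$ and $f_U(P+al)$ are defined and equal is at most $0.95\mu$.

**Proof.** Suppose not. In particular $\mu>0$.

*Step 1: many fibers are good.* The characters of $\mathrm{Hom}(X_U,Y)$ are $(-1)^{\mathrm{tr}(\Phi P)}$ for $\Phi\in\mathrm{Hom}(Y,X_U)$. The step $P\mapsto P+al$ has eigenvalue $\Pr[\Phi a=0]$ on this character.

The indicators of the sets $\{f_U=y\}$ have total squared Fourier mass $\mu$, on average over $U$. The eigenvalue is at most $7/8$ when $\Phi$ has rank at least $r_0$ on $K$, so such $\Phi$ carry mass at most $0.4\mu$. If $a$ is drawn uniformly from $K$ instead, the eigenvalue becomes $2^{-\mathrm{rank}(\Phi|_K)}$. The agreement probability for that step is therefore at least $0.6\cdot2^{-r_0}\mu=3\eta\mu$.

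For $K_0\le K$ of codimension at most $r$, call a coset $\mathcal F$ of $\mathrm{Hom}(X_U,K_0)$ a *$K_0$-fiber*. Call it *good* if it contains a coset $\mathcal N$ of some $\mathrm{Hom}(X_U/Z,K_0)$, $\dim Z\le r$, on which $f_U$ takes one value $y$ with density at least $\gamma$. Such an $\mathcal N$ occupies at least a fraction $\zeta:=2^{-\ell r}$ of $\mathcal F$.

Delete all good fibers, for all $K_0$. Within each coset of $\mathrm{Hom}(X_U,K)$, what remains of each set $\{f_U=y\}$ satisfies the hypothesis of shortcode expansion. The remaining agreement probability is thus at most $\eta\mu$, so the deleted points have measure at least $\eta\mu$. There are at most $1/\zeta$ choices of $K_0$. Fix one whose good fibers have measure at least $\zeta\eta\mu$.

*Step 2: strategies for the sparse experiment.* Show the first prover $U$ and the $K_0$-fiber $\mathcal F$ containing $P$. Show the second $O$ and $\mathcal F'=P'+\mathrm{Hom}(X_O,K_0)$. They win if they give answers $x$ to $U$ and $x'$ to $O$ with $\pi x=x'$.

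The first prover abstains unless $\mathcal F$ is good. For a good fiber it fixes $(\mathcal N,Z,y)$ and returns a uniformly random answer lying in $Z$, or any answer if $Z$ contains none.

The second prover picks a uniform $\chi\in K^*$. It forms $g_\chi=(-1)^{\chi(f_O)}$ on $\mathcal F'$, with $g_\chi=0$ where $f_O$ is undefined. It samples a frequency $\Phi\in\mathrm{Hom}(K_0,X_O)$ with probability $\hat g_\chi(\Phi)^2$, and returns an answer in $\operatorname{im}\Phi$ if there is one. In all other cases it abstains.

On a good fiber, $W\ge1/2$ at a fraction at least $\gamma\zeta$ of the points. Also $W\le3/2$ wherever $f_U$ is defined. By Step 1, Parseval's identity and (5),

$$p_1\ge c_1\mu,\qquad p_2\le\tfrac32\mu,\qquad\text{where }c_1=\gamma\zeta^2\eta/2.\tag{6}$$

Condition on a good $(U,\mathcal F)$. By (4), the law of $P$ is within $o(1)$ of uniform on $\mathcal F$. Hence

$$\mathbb E\big[1_{\mathcal N}(P)\,\big(1_{f_U(P)=y}-\gamma/2\big)\big]\ge\gamma\zeta/4 .$$

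Given also $(O,\pi,\mathcal F')$, the map $P'$ is uniform on $\mathcal F'$. So with probability at least $\gamma\zeta/4$, the set $\mathcal N'=\{P'\in\mathcal F':P'\pi\in\mathcal N\}$ is nonempty and $f_O=y$ on at least a $\gamma/2$ fraction of it. Suppose that this happens. Note that $\mathcal N'$ is a coset of $\mathrm{Hom}(X_O/\pi Z,K_0)$.

We have $1_{f_O=y}=\mathbb E_\chi(-1)^{\chi(y)}g_\chi$, and $\chi$ vanishes on $K_0$ with probability at most $2^{r-\ell}\le\gamma/4$. Hence some $\chi$ that is nonzero on $K_0$ has $|\mathbb E_{\mathcal N'}g_\chi|\ge\gamma/4$.

This mean is a signed sum of the coefficients $\hat g_\chi(\Phi)$ with $\operatorname{im}\Phi\subseteq\pi Z$. There are at most $1/\zeta$ of them, so one has $|\hat g_\chi(\Phi)|\ge\gamma\zeta/4$. By (5), a nonzero coefficient satisfies $t\circ\Phi=\chi|_{K_0}\ne0$. Therefore $\operatorname{im}\Phi$ contains an answer, and each such answer equals $\pi x$ for an answer $x\in Z$.

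It follows that, given any good $(U,\mathcal F)$, the provers win with probability at least

$$c_2=2^{-\ell-r}(\gamma\zeta/4)^3 .$$

*Step 3: these strategies are too successful.* Call a position *clean* if it was replaced by a variable and the slope of $P'$ there is zero modulo $K_0$. Let $T$ be the set of clean positions.

A good fiber contains a typical point, so at least $k/(2|Y|^2)$ of its slopes are zero modulo $K_0$. Given $(U,\mathcal F)$, the replacement choices are still independent, since the intercept is uniform and independent of the choices and slopes. A zero slope modulo $K_0$ has probability $|Y/K_0|^{-1}$ at a replaced position and $|Y/K_0|^{-2}$ at any other. So each position with such a slope is clean with conditional probability at least $\beta$. Since $\beta k\to\infty$, for each fixed $T_0$ we get

$$\Pr[\text{win and }|T|\ge T_0]\ge(c_2-o(1))\,p_1.\tag{7}$$

Now condition instead on the following data: the set $T$; the intercept of $P'$ modulo $K_0$; and, at each position outside $T$, the equation, the replacement choice and the slope modulo $K_0$. This fixes the matrices of $P'$ and $P$ modulo $K_0$. The questions at the clean positions are distributed as in $\mathcal G^{\otimes|T|}$, and each prover's view is a function of its own questions there.

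Apply Lemmas 9 and 10 under this conditioning, and average using Cauchy–Schwarz. With (6), this gives

$$\Pr[\text{win and }|T|\ge T_0]\le\theta_0^{T_0}\sqrt{p_1p_2}\le\theta_0^{T_0}\sqrt{3/(2c_1)}\;p_1 .$$

Since $p_1>0$, this contradicts (7) when $T_0$, and then $k$, are large. Neither choice depends on $\mu$. ■

**Proof of Theorem 11.** Only the bound on $\theta(\mathcal U)$ remains. The step $P\mapsto P+al$ has nonnegative eigenvalues. So the agreement between the two provers' partial functions is at most the average of their agreements with themselves. By Claim 12, tests with two typical cores contribute at most $0.95(p_1+p_2)/2$ to $\mathrm{win}$. The other tests contribute at most $2^{-\ell}\min(p_1,p_2)$. Lemma 9(c) applies with $\kappa=0.04$. ■

### 4.4 Back to MAX CUT

Given a weighted unique game $\mathcal U$, the graph $G_\rho(\mathcal U)$ of [KKMO] has vertices $(u,y)$, where $u$ is a question and $y$ assigns a sign to each answer to $u$. To draw an edge, draw $v$, then $(u,\pi)$ and $(u',\pi')$ independently given $v$, and then $\rho$-correlated sign vectors $y,y'$ on the answers to $v$. Join $(u,y\circ\pi)$ to $(u',y'\circ\pi')$.

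The following is proved in [KKMO, MOO].

- If $\mathcal U$ has value at least $1-\epsilon/2$, then $G_\rho(\mathcal U)$ has a cut of weight at least $(1-\rho)/2-\epsilon$.
- There is a $\delta=\delta(\rho,\epsilon)>0$, independent of the number of answers, such that value at most $\delta$ implies $\mathrm{mc}(G_\rho(\mathcal U))\le\arccos(\rho)/\pi+\epsilon$.

That proof applies Majority Is Stablest to averages of tables, so it covers $[-1,1]$-valued functions.

**Proof of Theorem 4.** Choose $s$ with $\theta_1^s\le\delta$, and apply Theorem 11 with $\epsilon_0=\epsilon/(2s)$. Put $\mathcal U'=\mathcal U^{\otimes s}$ and $G=G_\rho(\mathcal U')$. The graph $G$ is $\Gamma$-invariant and its vertex set is tame, so Lemma 7 bounds the number of orbits. If $w\in\mathcal L$, then $\mathcal U'$ has value at least $1-\epsilon/2$, and the required cut exists.

Suppose that $w\notin\mathcal L$, so that $\theta(\mathcal U')\le\delta$. Let $\mathcal U'_M$ be the following unique game. Draw $M$ independent tests of $\mathcal U'$. Each prover names one index $j$ and answers its $j$th question. They win if they name the same index and pass that test.

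A sign vector on the answers of $\mathcal U'_M$ is an $M$-tuple of sign vectors for $\mathcal U'$. Hence $G^{\otimes M}=G_\rho(\mathcal U'_M)$.

Let $p_{1j},p_{2j}$ be the probabilities that the two provers name $j$. Once the other tests are fixed, naming a different index amounts to abstaining in test $j$. By Lemma 9(a) and Cauchy–Schwarz, the provers win with probability at most

$$\delta\sum_j\sqrt{p_{1j}p_{2j}}\le\delta .$$

Therefore $\mathrm{mc}(G^{\otimes M})\le\arccos(\rho)/\pi+\epsilon$ for every $M$. ■

The graphs $J(S,t)$ have large degree. We expect that this can be avoided.

**Conjecture 13.** Theorem 1 holds with the degree of $H$ bounded by a function of $\rho$ and $\epsilon$.

## 5 Acknowledgments

Several ideas above are borrowed. The gadget, the cores, the matrix test, the Fourier decoder and the use of clean positions come from [O1], which builds on work of Khot and Safra, of Khot, Minzer and Safra, and of Barak, Kothari and Steurer. What we add to that reduction is the symmetry and the soundness under abstention. Lemma 9 is a variant of the method of [DS], and partial labelings of unique games were studied in [RS].

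The graphs $J(S,t)$ are modeled on [K]. Comparisons between prescribed-frequency and product distributions over fixed alphabets appear in [BKLM]. The use of NEXP for translation-invariant problems follows [GI]. Section 3 adapts arguments about sparse sets from [B] and [HIS].
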